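# Exact order of the Le Cam deficiency of the cellwise highest points of a Poisson process with Hölder boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planar Poisson process of known intensity $n$ is observed below a boundary lying in a Hölder ball of order $\alpha>0$. Only the highest point in each of $k\le n/\ln n$ vertical cells of equal width is kept. We determine the Le Cam deficiency of this reduction up to constant factors. The number of cells needed for asymptotic sufficiency follows four power laws, which change at $\alpha=1$, $11/9$ and $3/2$, and it carries a logarithmic factor when $\alpha>2$. If the abscissae of the points are also discarded, as in Geffroy's estimate, the deficiency tends to one.

**Key Words :** Poisson process, boundary estimation, extreme values, asymptotic sufficiency, lower bound.

## 1 Introduction.

A classical way to recover a set

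$$D_f=\{(x,y)\in\mathbb R^2\mid 0\le x\le 1\ ;\ 0\le y\le f(x)\}$$

from random points scattered in it is to cut it into $k_n$ vertical cells and to retain the highest point of each. The heights of these points define the step function $\hat f_n$ of Geffroy [3]. It attains the minimax rate for Lipschitz boundaries [8], and several smoothed estimates are built from it [2, 4, 5]. For a Poisson process of intensity $n$ and an $\alpha$-Hölder boundary with $\alpha\le1$, Girard and Jacob [6] prove that the $L_1$-error of $\hat f_n$ is asymptotically normal when $k_n=o(n/\ln n)$ and $n=O(k_n^{1+\alpha})$. Its mean is $k_n/n+O(n/k_n^{1+2\alpha})$. When $n=o(k_n^{3/4+\alpha})$, the normalization does not involve $f$, and this yields a test of fit. We ask how far inference based on these extreme points can be improved: when can they reproduce every procedure based on the whole process? Section 2 gives matching upper and lower bounds for every $\alpha>0$ and all $k_n\le n/\ln n$. For $\alpha\le1$, the information lost has the order of $n$ times the remainder above, as long as this product is bounded.

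The loss is measured by Le Cam's deficiency [9]. The approximate sufficiency of extreme order statistics in location models is studied in [7]. Two nonparametric results are closer to ours. Reiß and Selk [14], Proposition 3.1, show that the maximum likelihood estimate over a Hölder ball with $\alpha\le1$ is exactly sufficient, but this estimate may use several points of one cell. Meister and Reiß [11] prove that regression with non-regular errors and a smooth regression function is asymptotically equivalent to a Poisson boundary model. Their proof uses block extremes of observations that have first been recentred by a pilot estimate, whereas here the extremes are taken before anything is known about $f$. The order of the Le Cam distance between density estimation and Gaussian white noise is studied in [13]. To our knowledge, neither the order of the deficiency nor a necessary and sufficient number of cells was known for Geffroy's reduction.

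The proofs are in Section 3. The upper bound borrows sample splitting from [12, 11] and the lower envelope from [14]. Its new step is a randomization that turns the highest point of a cell into the highest point relative to a pilot curve. As in [1, 13], the lower bound compares Bayes risks under priors with independent blocks. Three different priors are needed.

## 2 Main result.

Let $\Sigma_n$ be a Poisson process with intensity $n$ on $D_f$. The number $n$ is real, so that a known factor such as the $c_n$ of [6] can be absorbed in it. Let $I_1,\dots,I_{k_n}$ be the partition of $[0,1]$ into intervals of equal length. We use the word cell both for $I_r$ and for the strip above it. Denote by $T_n$ the set of the highest points of the non-empty cells, with both of their coordinates. On each cell, $\hat f_n$ is the height of this point, or $0$ if the cell is empty.

Fix $\alpha>0$ and $L>0$, and let $\kappa=\lceil\alpha\rceil-1$. We make one assumption on the boundary and one on the partition.

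**(A1)** $f$ belongs to the set $\mathcal F$ of $\kappa$ times differentiable functions from $[0,1]$ to $[1,3]$ such that $|f^{(j)}|\le L$ for $1\le j\le\kappa$ and $|f^{(\kappa)}(x)-f^{(\kappa)}(x')|\le L|x-x'|^{\alpha-\kappa}$.

**(A2)** $1\le k_n\le n/\ln n$.

The deficiency of $T_n$ is

$$\delta_n=\inf_{\Sigma'}\ \sup_{f\in\mathcal F}\ \sup_A\ \left|P_f(\Sigma'\in A)-P_f(\Sigma_n\in A)\right|,\tag{2.1}$$

where $\Sigma'$ ranges over the point processes obtained from $T_n$ by a Markov kernel that does not depend on $f$. Since $T_n$ is a function of $\Sigma_n$, this is also the Le Cam distance between the two experiments. The statistic $T_n$ is asymptotically sufficient if $\delta_n\to0$. Put

$$m_n=n^{\frac1{1+\alpha}}(\ln n)^{\frac{(\alpha-2)^+}{3(1+\alpha)}}$$

and

$$\rho_n=\begin{cases}\dfrac{n^2}{k_n^{1+2\alpha}}&\text{if }\alpha\le1,\\[3mm] \dfrac{m_n^4}{k_n^3}+\dfrac n{k_n^2}\min\left(m_n,\dfrac n{k_n}\right)^{1/2}&\text{if }\alpha>1.\end{cases}\tag{2.2}$$

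We write $u_n\asymp v_n$ when $u_n/v_n$ stays between two positive constants for large $n$.

**Theorem 1** *Under* **(A1)** *and* **(A2)**,

$$\delta_n\asymp\min(1,\rho_n),$$

*with constants depending only on $\alpha$ and $L$. Moreover, $\delta_n\to1$ if $\rho_n\to\infty$.*

**Corollary 1** *Under* **(A1)** *and* **(A2)**, *$T_n$ is asymptotically sufficient if and only if $k_n/k_n^*\to\infty$, where*

$$k_n^*=\begin{cases}n^{2/(1+2\alpha)}&\text{if }0<\alpha\le1,\\ n^{4/(3+3\alpha)}&\text{if }1\le\alpha\le11/9,\\ n^{3/5}&\text{if }11/9\le\alpha\le3/2,\\ n^{(3+2\alpha)/(4+4\alpha)}(\ln n)^{(\alpha-2)^+/(12+12\alpha)}&\text{if }\alpha\ge3/2.\end{cases}$$

*If $k_n/k_n^*\to0$, then $\delta_n\to1$.*

The abscissae cannot be dispensed with.

**Proposition 1** *Under* **(A1)** *and* **(A2)**, *the deficiency defined as in (2.1), with $\hat f_n$ in place of $T_n$, tends to $1$.*

For $\alpha\le1$, the upper bound is attained by filling the region under $\hat f_n$ with new Poisson points. This ties $\delta_n$ to the $L_1$-error $\Delta_n$ studied in [6]. Indeed, $n\int_{I_r}(f-\hat f_n)^+$ is a standard exponential variable truncated at $n\int_{I_r}f$, so that

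$$nE(\Delta_n)=E(\operatorname{card}T_n)+nE\int_0^1(\hat f_n-f)^+ .$$

The last term produces the remainder in [6], and it is also the mean number of new points that fall outside $D_f$. Theorem 1 shows that no other reconstruction has a smaller order of error.

Thus sufficiency requires $n=o(k_n^{1/2+\alpha})$, which is impossible under **(A2)** when $\alpha\le1/2$. For Lipschitz boundaries, the optimal rate of estimation is reached with $n^{1/2}$ cells and the distribution-free limit of [6] holds beyond $n^{4/7}$ cells. The deficiency nevertheless tends to its largest possible value whenever $k_n=o(n^{2/3})$.

For $\alpha>1$, the two terms of (2.2) have different origins. The first comes from pairs of points that lie in one cell and very near the boundary. They cannot be simulated without knowing its slope. The second comes from points near a sloping boundary that are hidden by a higher point. A fraction of order $n/k_n^2$ is hidden, and the square root is the one familiar from Le Cam's work on additional observations [10]. We do not identify the constants in Theorem 1.

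## 3 Proofs.

We drop the index $n$ and take $n$ large. The letters $c$ and $C$ denote positive constants depending only on $\alpha$ and $L$. We write $\operatorname{osc}$ for the supremum minus the infimum of a function, and $\chi^2(Q,P)=\int(dQ/dP-1)^2dP$. With respect to a measure that does not depend on $f$, the law of $T$ has the density

$$\exp\left(-n\int(f-\hat f)^+\right)\mathbb I\{T\subset D_f\},\tag{3.1}$$

and the same formula holds over any union of cells.

The proof of Theorem 1 rests on four lemmas, of which the first two serve the upper bound. For that bound we may suppose that the process extends to $y=-\infty$. The added points have a known law, so they can be simulated at the start and deleted at the end.

Lemma 3.1 deals with one rescaled cell. Let $g$ and $\ell$ be continuous on $[0,1]$, and consider a Poisson process of unit intensity on $\{y\le g(x)\}$. The point that maximizes $y-\ell(x)$ has a law $P_\ell$ with density

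$$p_\ell(x,y)=\exp\left(-\int_0^1\big(g(u)-\ell(u)-y+\ell(x)\big)^+du\right)\mathbb I\{y\le g(x)\}.\tag{3.2}$$

In particular, $P_0$ is the law of the highest point.

**Lemma 3.1** *Let $0<\varepsilon\le1/3$. There are kernels $K_1,K_2,K_3$, depending only on $\ell$ and $\varepsilon$, such that*

(i) *$K_1P_\ell$ is within $[\operatorname{osc}(g-\ell)]^2$ of the law of the whole process in total variation,*

(ii) *if $g$ and $\ell$ are $\varepsilon$-Lipschitz, then $\chi^2(K_2P_0,P_\ell)\le C\varepsilon^3$,*

(iii) *if moreover $\ell\le g$, then $\chi^2(K_3P_0,P_\ell)\le C\varepsilon^2\int(g-\ell)$.*

**Proof :** (i) Given the maximizing point $(X,Y)$, put $V=Y-\ell(X)$. The other points form a Poisson process under $\min(g,\ell+V)$. Let $K_1$ add a Poisson process under $\ell+V$. The natural coupling fails only if an added point lies in $\{g<y\le\ell+V\}$. This region is empty unless $V>\min(g-\ell)$, which has probability at most $\operatorname{osc}(g-\ell)$. Its area is at most $\operatorname{osc}(g-\ell)$, since $V\le\max(g-\ell)$.

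Proof of (ii). By (3.2), $e^{-\varepsilon}\le p_0/p_\ell\le e^\varepsilon$ on the common support. We also use the following remark. If $|dQ/dP_\ell-1|\le C\varepsilon$ everywhere and $dQ/dP_\ell$ equals a constant $1+\gamma$ outside a set $B$, then

$$\chi^2(Q,P_\ell)\le2C^2\varepsilon^2P_\ell(B).\tag{3.3}$$

Indeed, $|\gamma|P_\ell(B^c)=|Q(B)-P_\ell(B)|\le C\varepsilon P_\ell(B)$.

Put $\varphi=\ell-\int\ell$ and use the coordinates $(x,t)$, where $t=\int g-y+\varphi(x)$. Both $|\varphi|$ and $|g-\int g|$ are at most $\varepsilon/2$. Hence the support contains $\{t\ge\varepsilon\}$ and is contained in $\{t\ge-\varepsilon\}$. Moreover $p_0\le e^{\varepsilon-t}$ everywhere, and

$$p_\ell=e^{-t},\qquad p_0=e^{-t+\varphi(x)}\qquad\text{for }t\ge\varepsilon.$$

Let $K_2$ keep the point $(x,y)$ with probability $a(x)=e^{-\varphi(x)-\varepsilon}$. Otherwise, it returns $(X',\,y-\ell(x)+\ell(X')-2\varepsilon)$, where $X'$ is uniform on $[0,1]$. The resulting density is

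$$a(x)p_0(x,t)+\int_0^1(1-a(u))\,p_0(u,t-2\varepsilon)\,du.$$

The first term is $(1+O(\varepsilon))p_\ell$. The second vanishes for $t<\varepsilon$ and is $O(\varepsilon)p_\ell$ for $t\ge\varepsilon$. For $t\ge3\varepsilon$, both are constant multiples of $e^{-t}$. Since $P_\ell(t<3\varepsilon)\le3\varepsilon$, (3.3) gives (ii).

Proof of (iii). Let $K_3$ keep the point if it belongs to $B=\{y>\ell(x)\}$. Otherwise, it draws a new point from the density $e^{y-\ell(x)}$ on $B^c$. As $\ell\le g$, the density $p_\ell$ is proportional to this one on $B^c$. The density ratio is therefore $p_0/p_\ell$ on $B$ and $P_0(B^c)/P_\ell(B^c)$ on $B^c$. Both lie in $[e^{-\varepsilon},e^\varepsilon]$, and $P_\ell(B)\le\int(g-\ell)$. Now apply (3.3). ■

The next lemma supplies the curve $\ell$.

**Lemma 3.2** *Assume* **(A1)**, **(A2)**, *$\alpha>1$ and $\rho\le1$. From the highest points of the even cells, or from those of the odd cells, one can build an $L$-Lipschitz function $\ell$ with the following properties. For each $f$ there is an event $\Omega$, determined by these points, such that $P_f(\Omega^c)\le n^{-2}$, $\ell\le f$ on $\Omega$, and*

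(i) $E\left(\mathbb I_\Omega\ n\int(f-\ell)\right)\le Cm$,

(ii) $E\left(\mathbb I_\Omega\sum_{r=1}^k\left[\frac nk\operatorname{osc}_{I_r}(f-\ell)\right]^2\right)\le C\rho$.

**Proof :** The assumptions give $n/k^2\le(\ln n)^{-1/2}$ and $k\ge m^{4/3}$. Stretch a cell to unit width and multiply heights by $n/k$. The intensity becomes $1$ and the boundary becomes $\varepsilon$-Lipschitz, with $\varepsilon=Ln/k^2\le1/3$. By (3.2), the rescaled depth of the highest point below the boundary has a density between $e^{-z-\varepsilon}$ and $e^{-z+\varepsilon}$. Its hazard rate is thus at least $e^{-2\varepsilon}\ge1/2$.

Call the available points pilot points. An interval $V$ of length at least $6/k$ contains at least $k|V|/4$ cells of each parity. The least depth $Z_V$ of a pilot point over $V$ therefore satisfies

$$P(Z_V>z)\le\exp(-n|V|z/8).\tag{3.4}$$

Let $\mathcal C$ be the set of $g\in\mathcal F$ that lie on or above all pilot points. When $\alpha>2$, we add a requirement. Cut $[0,1]$ into intervals of length $h=1/\lfloor(n/\ln n)^{1/(1+\alpha)}\rfloor$. Over each of them, some pilot point must lie within vertical distance $z_n=24\ln n/(nh)\asymp h^\alpha$ of $g$. The set $\mathcal C$ is compact for the uniform norm. Define $\ell=\min_{g\in\mathcal C}g$ pointwise, or $\ell=0$ if $\mathcal C$ is empty, and put $\Omega=\{f\in\mathcal C\}$. By (3.4), $P(\Omega^c)\le n^{-2}$. From now on we work on $\Omega$.

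Let $\beta=\min(\alpha,2)$. We claim that, for $g\in\mathcal C$, the function $u=g-f$ satisfies

$$|u'|\le A,\qquad|u'(x)-u'(x')|\le A|x-x'|^{\beta-1},\qquad\text{where }A=Cm^{1+\beta}/n.\tag{3.5}$$

For $\alpha\le2$, this follows from **(A1)**. For $\alpha>2$, each interval of the above partition contains a point where $u\ge-z_n$ and one where $u\le z_n$, hence one where $|u|\le z_n$. The Taylor polynomial of degree $\kappa$ of $u$ at any $x$ is then $O(h^\alpha)$ at $\kappa+1$ points that are $h$-separated and within $Ch$ of $x$. Lagrange interpolation gives $|u^{(j)}(x)|\le Ch^{\alpha-j}$ for $j\le\kappa$. Since $h^{\alpha-2}\asymp m^3/n$, (3.5) follows.

Put $w=f-\ell\ge0$. Consider first a cell $I_r$ at distance at least $2/m$ from both $0$ and $1$. Let $V_-$ and $V_+$ be the two intervals of points whose distance to $I_r$ is between $1/m$ and $2/m$. For $x\in I_r$, choose $g\in\mathcal C$ with $g(x)=\ell(x)$, so that $u(x)=-w(x)$. At the abscissa $X_\pm$ of the shallowest pilot point over $V_\pm$, (3.5) gives

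$$-Z_{V_\pm}\le u(X_\pm)\le-w(x)+u'(x)(X_\pm-x)+Cm/n.$$

Choosing the side on which $u'(x)(X_\pm-x)\le0$, we obtain

$$w(x)+|u'(x)|/m\le W_r:=\max(Z_{V_-},Z_{V_+})+Cm/n.$$

For $x'\in I_r$, it follows that

$$w(x)-w(x')\le u(x')-u(x)\le|u'(x)|/k+Ak^{-\beta}\le CmW_r/k.$$

By (3.4), $E(W_r^2)\le Cm^2/n^2$. These cells therefore contribute at most $Cm$ to (i) and $Cm^4/k^3$ to (ii).

There remain $O(k/m)$ cells near the endpoints. By (3.5), $w$ is $A$-Lipschitz. Comparing with the nearest cell already treated, we see that they contribute at most $C(1+nA/m^2)\le Cm$ to (i). Since $m^{1+\beta}\le n$, their contribution to (ii) is at most

$$C\,\frac km\left(\frac{nA}{k^2}\right)^2\le C\,\frac n{k^2}\,\frac{m^\beta}k .$$

Finally, $m^{2\beta}/k^2\le nm/k^2\le\min(m,n/k)$, so this is at most $C\rho$. ■

We turn to the lower bound. Consider disjoint blocks, each made of consecutive cells. Put a finitely supported prior on $\mathcal F$ under which the restrictions $\theta_j$ of $f$ to the blocks are independent and $f$ is fixed elsewhere. Expectations now include this prior. Let $\Sigma_j$ and $T_j$ be the parts of $\Sigma$ and $T$ over block $j$. Give each configuration $\omega$ over block $j$ a score $\Lambda_j(\theta_j,\omega)$ with $|\Lambda_j|\le b$, and set

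$$d_j(\omega)=\Lambda_j(\theta_j,\omega)-\Lambda_j(\theta_j,T_j).$$

We require that any departure from $T_j$ be unfavourable to someone who sees only $T_j$, and that $\Sigma_j$ be favourable:

$$E\big(d_j(\omega)^-\mid T_j\big)\ge1.1\,E\big(d_j(\omega)^+\mid T_j\big)\quad\text{for all }\omega,\text{ almost surely},\tag{3.6}$$

$$E\big(d_j(\Sigma_j)^+\big)\ge1.2\,E\big(d_j(\Sigma_j)^-\big).\tag{3.7}$$

Finally, let

$$\mu=\sum_jE\,d_j(\Sigma_j),\qquad\sigma^2=b^2+\sum_j\big[\operatorname{Var}\Lambda_j(\theta_j,\Sigma_j)+\operatorname{Var}\Lambda_j(\theta_j,T_j)\big].$$

**Lemma 3.3** *Under (3.6) and (3.7), $\delta\ge c\min(1,\mu/\sigma)$. Moreover, $\delta\to1$ if $\mu/\sigma\to\infty$.*

**Proof :** Put $S(\omega)=\sum_j\Lambda_j(\theta_j,\omega_j)$ and $s_0=E\,S(T)+\mu/2$. For $\tau\ge25b$, let

$$F(s)=\big(1+e^{-(s-s_0)/\tau}\big)^{-1},\qquad G(s)=\min_{[s-b,s+b]}F'.$$

Since $|(\ln F')'|\le1/\tau$, we have $F'\le1.1\,G(s)$ on $[s-b,s+b]$. Hence, for every real $R$ and with $d=d_j(\omega)$,

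$$G(R)(d^+-1.1\,d^-)\le F\big(R+\Lambda_j(\theta_j,\omega)\big)-F\big(R+\Lambda_j(\theta_j,T_j)\big)\le G(R)(1.1\,d^+-d^-).\tag{3.8}$$

Let $\Sigma'$ be any randomization of $T$. Given $(T,\Sigma')$, the $\theta_j$ are independent, and each follows its posterior law given $T_j$. Replace $T_j$ by $\Sigma'_j$ one block at a time, taking for $R$ the total score of the other blocks. By (3.6) and (3.8), no step increases the conditional mean of $F(S)$. Thus $E\,F(S(\Sigma'))\le E\,F(S(T))$. As $0\le F\le1$, we deduce

$$\delta\ge E\,F(S(\Sigma))-E\,F(S(T)).\tag{3.9}$$

Now replace $T_j$ by $\Sigma_j$ one block at a time. At step $j$, the total score $R_j$ of the other blocks is independent of $(\theta_j,\Sigma_j)$. By (3.7) and (3.8), this step increases the mean by at least $E\,G(R_j)\;E\,d_j(\Sigma_j)/12$. Moreover $|E R_j-s_0|\le\mu/2+b$ and $\operatorname{Var}R_j\le\sigma^2$. For $\tau=25(\sigma+\mu)$, Chebyshev's inequality gives $E\,G(R_j)\ge c/\tau$, whence $\delta\ge c\mu/(\sigma+\mu)$.

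If $\mu/\sigma\to\infty$, take $\tau=25\sigma$ instead. Then $F(S(\Sigma))\to1$ and $F(S(T))\to0$ in probability, and (3.9) shows that $\delta\to1$. ■

**Lemma 3.4** *Assume* **(A1)**, **(A2)** *and $k\ge k_0:=n^{1/(1+\min(\alpha,1))}\ln n$. In each of the following cases, there are a prior and scores satisfying (3.6), (3.7) and $\mu/\sigma\ge c\min(v,\sqrt v)$:*

(i) *$\alpha\le1$ and $v=n^2/k^{1+2\alpha}$,*

(ii) *$1<\alpha\le2$ and $v=m^4/k^3$,*

(iii) *$\alpha>1$ and $v=nN^{1/2}/k^2$, where $N=\min(m,n/k)$.*

**Proof :** Fix a smooth function $\psi$ with values in $[0,1]$, compactly supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Put $s=\min(L,1)/2$ and $f_0(x)=2+sx$. Start from $f_0$ or from the constant $2$. On disjoint intervals of a common length $l$, add functions $a\psi(t)Q(t)$, where $t\in[0,1]$ is the affine coordinate of the interval and $Q$ is a polynomial of degree at most $2$ with coefficients bounded by $6$. The result belongs to $\mathcal F$ provided that

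$$0\le a\le c_0l^\alpha,\tag{3.10}$$

where $c_0$ is a small constant. We also require $c_0<s$ and $16c_0(1+\alpha)<1$. All blocks are treated alike, so we drop the index $j$.

Proof of (i). Each cell is a block. Start from the constant $2$ and add the bump $c_0(2k)^{-\alpha}\psi$ on the left half of the cell, on the right half, or on both. Give these three boundaries $g_1,g_2,g_{12}$ equal probabilities. If $\omega$ has a point in each of the two bumps, its score is $1$ under $g_{12}$ and $-2$ under $g_1$ and $g_2$. All other scores are $0$, including that of $T$.

A single point under $g_{12}$ lies under $g_1$ or under $g_2$. By (3.1), that boundary is then at least as likely as $g_{12}$. The same holds if the cell is empty, and (3.6) follows. Furthermore, $d(\Sigma)$ is a Bernoulli variable with mean of order $(n/k^{1+\alpha})^2$. Hence (3.7) holds, $\mu\asymp v$ and $\sigma^2\le4+\mu$.

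Proof of (ii). Take $\lfloor k/q\rfloor\asymp m$ blocks of $q=\lceil k/m\rceil$ cells, and note that $q\to\infty$. Put $l=q/k$ and $a=c_0/(nl)$, which satisfies (3.10). In the coordinates $t$ and $z=(y-2)/a$, the intensity is $c_0$. Let $u=1/(8q)$. The prior $\pi$ gives mass $1/2$ to the curve $6\psi$ and spreads the rest uniformly over the curves

$$\psi(t)(iu+i't),\qquad i,i'\in\mathbb Z,\quad|i|\le32q,\quad|i'|\le2.$$

All of them lie between $-6\psi$ and $6\psi$. For any curve $g$ of the prior, put

$$W(g)=\pi(g)\exp\left(-c_0\int(g+6\psi)\right)\ge c/q.$$

A *pattern* consists of a cell contained in $[1/4,3/4]$, with centre $t_0$, and a level $z_0\in2u\mathbb Z\cap[0,1/2]$. The number $\nu$ of patterns is of order $q^2$. Given a pattern, put $\xi=(t-t_0)/u$ and $\zeta=(z-z_0)/u$, so that the cell is $|\xi|\le4$. Consider

$$\text{three outer lines }\ \zeta=2,\ \ \zeta=8\pm2\xi,\qquad\text{and two inner lines }\ \zeta=4\pm\xi.$$

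Written in the coordinates $(t,z)$ and multiplied by $\psi$, these lines are curves of the prior, which we call outer and inner curves. Up to their boundaries, the points under all three outer curves and above an inner curve form two triangles. One lies over $-4<\xi<-2$ and is cut off by $\zeta=4+\xi$. The other lies over $2<\xi<4$ and is cut off by $\zeta=4-\xi$. Each has area $u^2$, and the open triangles of distinct patterns are disjoint. Since $T$ has at most one point in the cell,

$$\text{if }T\text{ is under the three outer curves, it is under at least one inner curve.}\tag{3.11}$$

Say that $\omega$ realizes the pattern if it has exactly two points above $-6\psi$, one in each open triangle. In that case, set $\Lambda(g,\omega)=\gamma(g)/(qW(g))$, where

$$\gamma(g)=\begin{cases}1&\text{for the three outer curves,}\\-1&\text{for the two inner curves,}\\-5/2&\text{for }g=6\psi,\\0&\text{otherwise.}\end{cases}$$

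Configurations that realize no pattern, among them $T$, have score $0$. Thus $b\le C$.

By (3.1), the posterior mass of $g$ is proportional to

$$W(g)\exp\left(-c_0\int(\hat g-g)^+\right)\mathbb I\{T\text{ is under }g\},$$

where $\hat g$ is $\hat f$ in the new coordinates. If $T$ is under $g$, then $\hat g-g\le C/q$, so the exponential is $1-O(1/q)$. Also, $T$ is almost surely under $6\psi$. Let $\omega$ realize a pattern. If $T$ is under at most two of its outer curves, the positive values of $\gamma$ that count add up to at most $2$, and the negative ones to at least $5/2$ in absolute value. Otherwise, by (3.11), these sums are $3$ and at least $7/2$. In both cases

$$E(d(\omega)^-\mid T)\ge\tfrac76(1-C/q)\,E(d(\omega)^+\mid T),$$

which gives (3.6).

If $g$ is $6\psi$ or an outer curve of a given pattern, the probability that $\theta=g$ and that $\Sigma$ realizes this pattern is $c_0^2u^4W(g)$. If $g$ is an inner curve, this probability is $0$. Hence

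$$E(d(\Sigma)^+)=3\nu c_0^2u^4/q,\qquad E(d(\Sigma)^-)=\tfrac52\nu c_0^2u^4/q.$$

This proves (3.7), together with $\mu\asymp m/q^3\asymp v$ and $\sigma^2\le C(1+\mu)$.

Proof of (iii). Let $J=1$ if $N\le n^{1/(1+\alpha)}$. Otherwise, which can happen only when $\alpha>2$, let $J=\lceil(\ln n)^{1/3}\rceil$. In both cases, $J/N\to0$ and

$$N^{1+\alpha}\le nJ^{\alpha-2},\qquad b:=2J^2e^{c_0J^3}\le C\sqrt N.\tag{3.12}$$

Take as many blocks of $q=\lceil kJ/N\rceil$ cells as possible. Their length is $l=q/k\ge J/N$, and their number is of order $N/J$. By (3.12), $a=c_0J^3/(nl)$ satisfies (3.10). Put $\eta=1/(4J)$ and $t_i=1/4+(2i-1)\eta$. The prior gives mass $1/2$ to $f_0$ and mass $1/(2J)$ to each of

$$g_i=f_0+a\psi(t)\big((t-t_i)^2-\eta^2\big),\qquad i=1,\dots,J.$$

The caps $C_i=\{g_i<y\le f_0\}$ are disjoint. Each has area $c_0/(48n)$ and depth at most $a\eta^2\le c_0/(16k)$. Moreover $n\int(g_i-f_0)^+\le c_0J^3$. With $p=1-e^{-c_0/48}$, define

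$$\Lambda(f_0,\omega)=\sum_{i=1}^J\big(\mathbb I\{\omega\cap C_i\ne\emptyset\}-p\big),\qquad\Lambda(g_i,\omega)=-b\,\mathbb I\{\omega\cap C_i\ne\emptyset\}.$$

Since $\Lambda(g_i,T)=0$ almost surely under $g_i$, we have $E(d(\omega)^+\mid T)\le J\,P(\theta=f_0\mid T)$. This conditional mean vanishes unless $T$ is under $f_0$ and some cap $C_i$ meets $\omega$ but not $T$. In that case $T$ is under $g_i$, and (3.1) gives

$$E(d(\omega)^-\mid T)\ge b\,P(\theta=g_i\mid T)\ge\frac bJe^{-c_0J^3}P(\theta=f_0\mid T)=2J\,P(\theta=f_0\mid T).$$

This proves (3.6). Under $f_0$, $d(\Sigma)$ is the number of caps that meet $\Sigma$ but not $T$. Under $g_i$ it is $0$. So (3.7) holds.

A cap spans at least $k/(2N)\ge k^2/(2n)$ cell widths, a number that tends to infinity. Under $f_0$, with probability at least $c$, the cap therefore contains exactly one point, and this point lies in the left half of a cell. Let $x_0$ be the centre of that cell. The rectangle

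$$\left(x_0+\frac1{4k},\,x_0+\frac1{2k}\right)\times\left(f_0(x_0),\,f_0(x_0)+\frac s{8k}\right)$$

is higher than the point. It lies at depth at least $s/(8k)$ below $f_0$, so it misses the caps. Independently of them, it contains a point of $\Sigma$ with probability at least $cn/k^2$, and then $T$ misses the cap. Summing over the caps gives $\mu\ge cNn/k^2=cv\sqrt N$.

Finally, $\operatorname{Var}\Lambda(\theta,\Sigma)\le J$ and $0\le d(\Sigma)\le J$, so that $\operatorname{Var}\Lambda(\theta,T)\le2J+2J\,E\,d(\Sigma)$. With (3.12), this gives $\sigma^2\le C(N+\mu\sqrt N)$, and the result follows. ■

**Proof of Theorem 1.** For the upper bound, we may assume $\rho\le1$. If $\alpha\le1$, apply Lemma 3.1(i) with $\ell=0$ in each rescaled cell. This gives $\delta\le k(Ln/k^{1+\alpha})^2=L^2\rho$.

Let $\alpha>1$ and $\varepsilon=Ln/k^2$. Build $\ell$ from the even cells by Lemma 3.2. In every rescaled odd cell, apply $K_2$ if $n/k\le m$ and $K_3$ otherwise, and then apply $K_1$. The odd cells are independent of one another and of $\ell$. By Pinsker's inequality, the total variation distance between two product laws is at most the square root of the sum of the $\chi^2$-divergences of their factors.

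By Lemmas 3.1 and 3.2 and Jensen's inequality, we have thus simulated the whole process on the odd cells, jointly with the highest points of the even cells, with an error at most

$$n^{-2}+C\min\left(k\varepsilon^3,\ \varepsilon^2m\right)^{1/2}+C\rho\le C\rho.$$

Now repeat the operation on the even cells, using as pilot points the highest points of the simulated odd cells. Markov kernels contract total variation, so the two errors add. Hence $\delta\le C\rho$.

For the lower bound, suppose first that $k\ge k_0$. If $\alpha\le2$, one of the quantities $v$ of Lemma 3.4 is at least $\rho/2$. The same holds if $\alpha>2$, because then $m^3\le n$ and $m\le k$, so that $m^4/k^3\le n/k^2$. Lemma 3.3 gives $\delta\ge c\min(1,\rho)$, and $\delta\to1$ if $\rho\to\infty$.

If $k<k_0$, choose a multiple $k'$ of $k$ in $[k_0,2k_0]$. The statistic $T$ for $k$ cells is a function of the statistic for $k'$ cells, so its deficiency is at least as large. For $k'$ cells, **(A2)** holds and $\rho\to\infty$. Hence $\delta\to1$ in this case. ■

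**Proof of Corollary 1.** The case $\alpha\le1$ is immediate. For $\alpha>1$, write

$$\rho=\left(\frac{m^{4/3}}k\right)^3+\min\left\{\left(\frac{n^{1/2}m^{1/4}}k\right)^2,\left(\frac{n^{3/5}}k\right)^{5/2}\right\},$$

and put $k^*=\max\{m^{4/3},\min(n^{1/2}m^{1/4},n^{3/5})\}$. Then $\rho\to0$ if and only if $k/k^*\to\infty$, and $\rho\to\infty$ if $k/k^*\to0$. The inner minimum equals $n^{3/5}$ for $\alpha\le3/2$, and $m^{4/3}\ge n^{3/5}$ exactly when $\alpha\le11/9$. For $\alpha>3/2$, the minimum equals $n^{1/2}m^{1/4}$, which exceeds $m^{4/3}$. This gives the four stated values. ■

**Proof of Proposition 1.** Keep $f_0(x)=2+sx$, fix an integer $M\ge2$, and consider the boundaries $f_0+iM/n$ for $i=1,\dots,M$. They belong to $\mathcal F$ for large $n$. The lowest of them that lies above $\Sigma$ is the true one with probability at least $1-e^{-M}$.

Under the boundary $f_0+h$, the heights of all the points over $I_r$ form a Poisson process. Its intensity at $y\ge0$ is $\lambda(\sup_{I_r}f_0+h-y)$, where $\lambda(z)=n\min(z^+/s,1/k)$. We have

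$$k\int\left(\sqrt{\lambda(z+h)}-\sqrt{\lambda(z)}\right)^2dz\le\frac{kn}s\int_{-h}^{s/k}\min\left(h,\frac{h^2}{z+h}\right)dz=\frac{knh^2}s\left[1+\ln\left(1+\frac s{kh}\right)\right].$$

For $h=iM/n$, this tends to $0$ because $k/n\to0$. The left-hand side bounds the squared Hellinger distance between the joint laws of the $k$ processes of heights under $f_0$ and under $f_0+h$. Since $\hat f$ is a function of these processes, its $M$ laws merge in total variation. Any randomization of $\hat f$ therefore identifies $i$ with average probability at most $1/M+o(1)$.

The deficiency of $\hat f$ is thus at least $1-e^{-M}-1/M-o(1)$, and $M$ is arbitrary. ■
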